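# Dissipation by discretization: a $\kappa^{5/8}$ lower bound for Microcanonical Langevin Monte Carlo with small steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Microcanonical Langevin Monte Carlo (MCLMC) has no damping term in continuous time. We show that its usual integrators can put one back. For leapfrog and for the two-stage minimal norm integrator with step size $\epsilon$, the energy error can grow at a rate of order $\epsilon^4$, and this growth acts as friction on the wide directions of the target.

In every fixed dimension $d\ge4$ we construct smooth log-concave targets with bounded Hessian and covariance condition number of order $\kappa$, flat near the origin in the wide directions. On them the unadjusted algorithm needs at least $c\max(\sqrt\kappa/\epsilon,\ \kappa\epsilon^3/\log^3\kappa)$ steps from a warm start. This holds for every noise level and every $\epsilon$ below a constant independent of $\kappa$. Up to logarithms, the cost is thus at least $\kappa$ at a fixed small step and at least $\kappa^{5/8}$ at the best small step. On these targets the exponent $5/8$ is attained for weak convergence of time-averaged laws, while the exact flow needs only time $\sqrt\kappa\log^2\kappa$. For kick–drift–kick leapfrog, the targets can be chosen so that all larger steps leave a nonvanishing bias. For strongly convex potentials we prove the same lower exponent when the small step and the noise level are chosen from $\kappa$ alone.

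## 1. Introduction

Suppose that a target $e^{-S(x)}$ is $\sqrt\kappa$ times wider in some directions than in others. A diffusive sampler needs about $\kappa$ steps to cross it, while a sampler with momentum may need only $\sqrt\kappa$. This gain is known for continuous-time underdamped Langevin dynamics in convex potentials (Cao et al., 2023), and no lift of the overdamped diffusion gains more (Eberle and Lörler, 2024). For smooth strongly convex potentials, several recent algorithms achieve it in gradient evaluations, up to logarithms and factors depending on the dimension (see Bou-Rabee, 2026b, Section 1.5).

MCLMC (Robnik et al., 2022; Robnik and Seljak, 2024) adds velocity noise to a unit-speed deterministic dynamics (Ver Steeg and Galstyan, 2021). Robnik and Seljak show that no damping is needed to balance the noise. They also show that the noise and the deterministic flow each preserve the target, so that all bias comes from the ODE integrator. This suggests tuning the two parts independently: the step size for accuracy, and the noise weak enough for ballistic motion. A natural question is whether their results can be strengthened to a $\sqrt\kappa$ cost for the resulting algorithm.

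The closest lower bound we know is due to Bou-Rabee (2026a). Building on the heavy-ball cycles of Goujaud et al. (2023), he shows that standard splittings of underdamped Langevin dynamics need order $\kappa$ steps. His bound concerns cold starts and a target chosen after the tuning. It leaves open warm starts and target-dependent tuning, and it does not apply to MCLMC. For MCLMC, Sommer et al. (2026) find a bias caused by anisotropic mini-batch noise. Here the gradients are exact, the start is warm, and in the main theorem the target is fixed before the tuning.

Our starting point comes from numerical analysis. Reversible integrators that are not symplectic can have a linear energy drift along asymmetric periodic orbits (Faou et al., 2004; Hairer et al., 2009). We borrow from that work the idea of breaking the symmetry with two Fourier modes. We also use the Hamiltonian form of isokinetic dynamics (Dettmann and Morriss, 1996) and standard tools of backward error analysis and averaging (Hairer et al., 2006; for thermostats, see Davidchack, 2010). Our contribution is to find the drift in MCLMC, to show that it persists under noise on a set of fixed positive measure, and to determine its cost.

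In Section 2 we put the integrator in a normal form. In Section 3 we construct a potential in which the energy drift damps the wide directions and traps the particle. In Section 4 we add the noise. In Section 5 we prove the $\kappa^{5/8}$ lower bound for small steps, and in Section 6 we prove the matching upper bound for time-averaged laws.

## 2. Discretization

Let $w=-S/(d-1)$, $f=\nabla w$ and $P=\mathrm{Id}-uu^T$. On $\mathbb R^d\times S^{d-1}$ define
$$A=u\cdot\nabla_x,\qquad B=(Pf)\cdot\nabla_u,\qquad T=A+B .$$
The deterministic MCLMC dynamics is the flow of $T$. It preserves $\rho_\infty\propto e^{-S}dx\,du$. The flows of $A$ and $B$ are called drifts and kicks.

A splitting integrator $\Psi$ follows $A,B,A,\dots,B,A$ for times $a_0\epsilon,b_1\epsilon,a_1\epsilon,\dots,b_j\epsilon,a_j\epsilon$. We assume that $a_i\ge0$ and $b_i>0$, and that each sequence is palindromic and sums to one. In particular, a step moves $x$ by at most $\epsilon$.

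One step of the chain $(x_k,u_k)$ applies $\Psi$ and then turns $u$ by an independent angle $\alpha\in[0,\pi]$ in a uniformly random direction. The noise has *strength* $\gamma\in[0,1]$ if, for a fixed constant $c_0>0$,
$$\mathbb E\exp(c_0\alpha^2/\gamma)\le2,\qquad \mathbb P(\sin\alpha\ge c_0\sqrt\gamma)\ge c_0. \tag{1}$$
Strength zero means no noise. Both rules of Robnik and Seljak (2024) satisfy (1), with $c_0$ depending only on $d$. Spherical Brownian motion of amplitude $\eta$ has $\gamma=\min(\eta^2\epsilon,1)$. The update $u\mapsto(u+\nu r)/|u+\nu r|$, with $r$ standard normal, has $\gamma=\min(\nu^2,1)$.

We fix $d\ge4$, write $x=(y,z)\in\mathbb R^2\times\mathbb R^{d-2}$ and $u=(v,u_z)$, and study
$$S(y,z)=V(y)+W(\zeta),\qquad \zeta=z/\sqrt\kappa. \tag{2}$$
We call $V$ or $W$ *regular* if it is smooth and convex, its derivatives of each order $\ge2$ are bounded, and it defines a normalizable density. In the variables $(y,\zeta)$ the target $\mu\propto e^{-V-W}$ does not depend on $\kappa$. We measure the error of time averages by
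$$\Delta_N=\sup_g\Big|\frac1N\sum_{k<N}\mathbb E\,g(y_k,\zeta_k)-\int g\,d\mu\Big|,$$
where $g$ ranges over 1-Lipschitz functions with $|g|\le1$.

A start is *warm* if its density relative to $\rho_\infty$ is bounded independently of $\kappa$. Throughout, $L=\log\kappa$. Constants $c,C$ may depend on $d$, $c_0$, $V$, $W$ and the splitting weights, but not on $\kappa$, $\epsilon$ or $\gamma$.

For $b_1+\dots+b_{i-1}<t<b_1+\dots+b_i$ put $\varphi(t)=a_0+\dots+a_{i-1}-t$. Let $\Phi$ be the antiderivative of $\varphi$ with zero mean on $[0,1]$, and set
$$\beta=\frac12\int_0^1\Phi\varphi^2\,dt .$$
Finally, let $X_0=T$ and $X_{i+1}=[A,X_i]$.

**Lemma 1** (Normal form). *As a formal series modulo $\epsilon^6$, the operator $F\mapsto F\circ\Psi$ equals $e^{-Z}e^{\epsilon Y}e^{Z}$. Here $Z=O(\epsilon^2)$ is a Lie polynomial in $A,B$, and*
$$Y=T+\epsilon^2\beta_2X_2+\epsilon^4Y_4,\qquad Y_4=\beta_4X_4+\beta[X_1,X_2]+\beta'[X_1,[T,X_1]]$$
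*for some numbers $\beta_2,\beta_4,\beta'$.*

**Proof.** The operator is $e^{a_0\epsilon A}e^{b_1\epsilon B}\cdots e^{a_j\epsilon A}$. Let $U(t)$ be the partial product up to kick time $t$, multiplied on the right by $e^{-\epsilon\varphi(t)A}$. Then $U$ is continuous, $U(0)=1$, $U(1)$ is the full product, and
$$U'=U\,\epsilon T(t),\qquad T(t)=\sum_{i\ge0}\frac{(\epsilon\varphi(t))^i}{i!}X_i .$$
Since $\varphi(1-t)=-\varphi(t)$, the mean of $T(t)$ is $\bar T=T+\epsilon^2\beta_2X_2+\epsilon^4\beta_4X_4+O(\epsilon^6)$.

Let $Z(t)$ be the zero-mean antiderivative of $\epsilon(T(t)-\bar T)$, so that $Z(0)=Z(1)$. Put $\hat U(t)=e^{Z(0)}U(t)e^{-Z(t)}$. Regard all expressions as words in $A$ and $T$. Modulo words with at least three letters $T$,
$$\hat U^{-1}\hat U'=\epsilon\bar T+\epsilon[Z,\bar T]+\tfrac12[Z,Z'],\qquad \log\hat U(1)=\epsilon\bar T+\tfrac12\int_0^1[Z,Z']\,dt .$$
We have $Z=\epsilon^2\Phi X_1+\epsilon^3\Phi_2X_2+\dots$, with $\Phi_2'=\varphi^2/2-\text{const}$. Integrating by parts, the last term is $\epsilon^5\beta[X_1,X_2]+O(\epsilon^6)$.

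The Lie words of degree at most five with at least three letters $T$ are spanned by $\mathrm{ad}_T^2X_1$, $\mathrm{ad}_T^3X_1$, $\mathrm{ad}_T^2X_2$ and $[X_1,[T,X_1]]$. The first three have the form $[T,X]$, with $X$ of degree $i\in\{3,4\}$. Conjugation by the exponential of a multiple of $\epsilon^iX$ removes each of them and changes nothing else modulo $\epsilon^6$. ∎

We use the lemma as follows. Suppose that $F$, which may depend on $\epsilon$, has bounded derivatives of every order, and that $YF=O(\epsilon^4)$ together with its derivatives. Let $\tilde F$ be $e^{-Z}F$, with the operator truncated after $\epsilon^5$. Taylor's theorem gives
$$\tilde F=F+O(\epsilon^2),\qquad \tilde F\circ\Psi-\tilde F=\epsilon\,YF+O(\epsilon^6). \tag{3}$$
The hypotheses are needed only within distance $C\epsilon$ of the starting point.

**Lemma 2** (Standard integrators). *$\beta<0$ for both forms of leapfrog and for all two-stage splittings as above. These include the minimal norm integrator (Omelyan et al., 2003) used by Robnik and Seljak.*

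**Proof.** For leapfrog, and for drifts $(\lambda,1-2\lambda,\lambda)$ separated by half kicks, $\varphi^2$ is continuous. Hence $\Phi=\text{const}-\varphi^2/2$ and $\beta=-\frac14\mathrm{Var}(\varphi^2)<0$. For leapfrog this is $-1/720$.

For kicks $(\lambda,1-2\lambda,\lambda)$ separated by half drifts, $\varphi$ is a periodic sawtooth with two centered teeth, of lengths $l_1=2\lambda$ and $l_2=1-2\lambda$. On tooth $i$, $\Phi=l_i^2/8-\varphi^2/2-(l_1^3+l_2^3)/12$. With $q=l_1l_2$,
$$2\beta=\frac{l_1^5+l_2^5}{240}-\frac{(l_1^3+l_2^3)^2}{144}=-\frac{2-15q+30q^2}{720}.$$
The quadratic has negative discriminant. ∎

In Sections 3–5 we fix a splitting with $\beta\ne0$.

## 3. Deterministic dynamics

### 3.1 Energy error

Let $w_i=A^iw=\nabla^iw[u,\dots,u]$ and $K=Pf$. Append a variable $\Lambda$ with $A\Lambda=-w_1$ and $B\Lambda=w_1$. Then $(d-1)\Lambda$ is the accumulated energy error of the algorithm, and $T\Lambda=0$. For every Lie polynomial $X$ in $A,B$,
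$$\mathrm{div}_{\rho_\infty}X=-(d-1)\,X\Lambda . \tag{4}$$
Indeed, (4) holds for $A$ and $B$, and it passes to brackets because $\mathrm{div}[X,X']=X\,\mathrm{div}X'-X'\,\mathrm{div}X$.

**Lemma 3** (Modified energy). *We have $X_i\Lambda=Tw_i$ for $i\ge1$. With $D=Y_4\Lambda$,*
$$Y(\Lambda-\epsilon^2\beta_2w_2)=\epsilon^4D+O(\epsilon^6), \tag{5}$$
$$\Lambda\circ\Psi-\Lambda=G\circ\Psi-G+\epsilon^5D+O(\epsilon^6). \tag{6}$$
*Here $G/\epsilon^2$ is a polynomial in $\epsilon$, $u$ and the derivatives of $w$. The implied constants are polynomial in local bounds on finitely many derivatives of $w$.*

**Proof.** By induction, $X_ix=-iP\nabla^iw[u^{i-1},\cdot]$ and $X_iu=P\nabla^{i+1}w[u^i,\cdot]$. The two resulting terms in $X_iw_i$ cancel, so $X_iw_i=0$.

Since $A(\Lambda+w)=0$ and $T(\Lambda+w)=w_1$, we have $X_i(\Lambda+w)=w_{i+1}$. Therefore
$$X_i\Lambda=w_{i+1}+i\nabla^iw[u^{i-1},K]=Tw_i .$$
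These identities for $i=2$ give (5). Then (3) gives (6). ∎

So the energy does not drift at order $\epsilon^2$. We now construct a potential in which it drifts at order $\epsilon^4$.

### 3.2 The potential

For the rest of this section there is no force in the $z$ directions, so $w=-V(y)/(d-1)$. We call this the *free* system and write $n=e^w$. In polar coordinates $(r,\theta)$ for $y$, we require near $r=1$ that
$$n^2=2-r^2+\frac{\Theta(\theta)}{r^2},\qquad 1+\Theta=\exp\big(\delta(2\sin\theta+\sin2\theta)\big), \tag{7}$$
where $\delta$ is small and $\beta\delta<0$.

This is compatible with $V$ being regular and strongly convex. Take a smooth radial function $\bar w$ with $\bar w''<0$, equal to $\frac12\log(2-r^2)$ for $r\le5/4$, and with $\bar w'=-3r$ for $r\ge2$. Add $\frac12\log\big(1+\Theta/(r^2(2-r^2))\big)$ times a radial cutoff that is supported in $(3/4,5/4)$ and equals one near $r=1$. The sum is uniformly concave for small $\delta$.

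On $r=1$ we have $\partial_rw=-1$. Hence the counterclockwise unit circle, with $u_z=0$, is a periodic orbit $\Gamma$ of $T$.

**Lemma 4** (Drift on the circle). *$\oint_\Gamma D\,dt=-3\pi\beta\delta^3>0$.*

**Proof.** Let $Q=[T,X_1]$, and write $\equiv$ for equality up to a function of the form $TF$. By Lemma 3, $X_4\Lambda\equiv0$, $Q\Lambda=T^2w_1$, and
$$[X_1,X_2]\Lambda\equiv-Qw_2-X_2(Tw_1),\qquad [X_1,Q]\Lambda\equiv-2Q(Tw_1). \tag{8}$$
Here $Tw_1=w_2+|K|^2$ and $|K|^2=|f|^2-w_1^2$.

On $\Gamma$, the vector $K$ is the inward unit normal, and $u'=K$, $K'=-u$. Put $H=\nabla^2w$, $m=K\cdot HK$ and $s=w_1=\delta(\cos\theta+\cos2\theta)$. Differentiating $f=su+K$ along $\Gamma$ gives
$$Hu=(s'-1)u+sK,\qquad HK=su+mK,\qquad Hf=ss'u+(s^2+m)K,$$
$$\nabla^3w[u,u,\cdot]=(Hu)'-HK=(s''-2s)u+(2s'-1-m)K .$$
For any vector field $X$ we have, on $\Gamma$,
$$Xw_1=Hu\cdot Xx+f\cdot Xu,\qquad Xw_2=\nabla^3w[u,u,Xx]+2Hu\cdot Xu,$$
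$$X|K|^2=2Hf\cdot Xx-2s\,Xw_1 .$$
Also $X_1x=-K$, $X_1u=sK$ and $X_1K=-HK-s^2K$. Using $Qx=(X_1x)'-X_1u$ and $Qu=(X_1u)'-X_1K$, we obtain the following table.

| | $X=Q$ | $X=X_2$ |
|---|---|---|
| $Xx$ | $u-sK$ | $-2sK$ |
| $Xu$ | $(s'+s^2+m)K$ | $(2s'-1-m)K$ |
| $Xw_1$ | $2s'-1+m$ | $2s'-1-m-2s^2$ |
| $Xw_2$ | $s''-s+2s^3+3sm$ | $0$ |
| $X\lvert K\rvert^2$ | $2s-2ss'-2s^3-4sm$ | $2s-4ss'-2sm$ |

By (7), $m=(3\Theta-1)/(1+\Theta)-2$. On $\Gamma$ this is a function of $w$, and $s=w'$, so $\oint sm=0$. The integrals of $s$, $s''$ and $ss'$ also vanish. The two expressions in (8) therefore integrate to $-2\oint s^3$ and $0$. Finally, $\oint s^3=3\pi\delta^3/2$. ∎

Choose $g(\theta)$ so that $D-Tg$ is constant on $\Gamma$. By Lemma 4 and continuity,
$$D-Tg\ge c>0\quad\text{in a neighborhood of }\Gamma. \tag{9}$$

### 3.3 Friction and a barrier

Let $p=nu_z$. Both $A$ and $B$ preserve $pe^{\Lambda}$, so a growing energy error damps $p$. It remains to keep the particle in the region where (9) holds.

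The fields $A$ and $B$ act on $(y,v)$ alone. They are polynomial in $v$, so we extend them, and the identities of Lemma 3, to all $v\in\mathbb R^2$. Let
$$J=n^2(1-|v|^2),$$
which equals $|p|^2$ for $|v|\le1$. Let $m_4=n^3dy\,dv$ on $\mathbb R^4$, and let $m_3=n\,dy\,dv$ on $\{|v|=1\}=\{J=0\}$. As in (4), for every Lie polynomial $X$,
$$XJ=-2(X\Lambda)J,\qquad \mathrm{div}_{m_4}X=-3X\Lambda,\qquad \mathrm{div}_{m_3}X=-X\Lambda. \tag{10}$$

In the variables $(y,\Pi)$ with $\Pi=nv$, the field $nT$ is Hamiltonian, with Hamiltonian $(|\Pi|^2-n^2)/2=-J/2$. By (7) it separates in polar coordinates. Writing $\Pi_r$ for the radial momentum, a second integral is
$$I=1+\Theta-(y\times\Pi)^2=(1-r^2)^2+r^2(\Pi_r^2+J).$$
Sets defined through $I$ and $J$ always mean their component near $\Gamma$. For small $I_*>0$ and much smaller $J_0>0$, the set $\{I\le2I_*,\ |J|\le2J_0\}$ is compact, and (7) and (9) hold on it.

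For $I$ near $I_*$, the level sets of $(I,J)$ in this set are tori. The Liouville–Arnold theorem gives analytic angles $\xi=(\xi_1,\xi_2)$ such that
$$nT=\omega(I,J)\,(\partial_{\xi_1}+\varrho\,\partial_{\xi_2}),\qquad\omega>0 .$$
The densities of $m_4/n$ and $m_3/n$ in these coordinates do not depend on $\xi$.

To find $\varrho$, let $\tau$ be the time of $nT$. The radial motion is that of a planar harmonic oscillator with angular momentum $\sqrt{1-I}$, so $\int d\tau/r^2=\pi/\sqrt{1-I}$ over one radial period. Also $d\theta/d\tau=\sqrt{1-I+\Theta}/r^2$. Hence
$$\varrho=\varrho(I)=\pi\Big/\oint\Big(1+\frac{\Theta}{1-I}\Big)^{-1/2}d\theta .$$
This does not depend on $J$. It is not constant on any interval, because the integral is strictly convex in $1/(1-I)$. We can therefore fix $I_*$ so that $\varrho(I_*)$ is a quadratic irrational.

**Lemma 5** (Friction and barrier). *After decreasing $J_0$, there is $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $\sigma=c/\log^2(1/\epsilon)$. There are functions $\tilde p=(1+O(\epsilon^2))p$ and $\tilde I=I+O(\epsilon^2)$, the latter defined for $|I-I_*|\le3\sigma$, with uniformly bounded derivatives. On $\{I\le 2I_*,\ 0\le J\le J_0\}$ the free integrator satisfies*
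$$\tilde p\circ\Psi=(1-\lambda)\tilde p\quad\text{for a scalar function }\lambda\in[c\epsilon^5,C\epsilon^5], \tag{11}$$
$$\tilde I\circ\Psi\le\tilde I-c\epsilon^5\quad\text{if }|I-I_*|\le2\sigma. \tag{12}$$

**Proof.** Take $\tilde p=p\exp(G+\epsilon^4g)$. By (6), $\tilde p\circ\Psi=\tilde p\exp(-\epsilon^5(D-Tg)+O(\epsilon^6))$, so (9) gives (11). We construct $\tilde I$ in three stages.

*Stage I: there is no drift of $I$ at second order.* Let $\psi$ be a test function of $J$. By (10) and Lemma 3,
$$\mathrm{div}_{m_4}(\psi X_2)=-T\big((2J\psi'+3\psi)w_2\big).$$
The flow of $T$ preserves $m_4$ and each set $\{I\le I_1\}$, so this function integrates to zero over that set. The flux of $\psi X_2$ through $\{I=I_1\}$ therefore vanishes for every $\psi$. Thus $nX_2I$ has zero mean on every torus.

*Stage II: averaging.* Let $k_{\max}=C\log(1/\epsilon)$. For a quadratic irrational, $|k_1+k_2\varrho(I_*)|\ge c/|k|$ for all nonzero $k\in\mathbb Z^2$. If $\sigma=c/k_{\max}^2$ with $c$ small, a bound of the same form holds for $\varrho(I)$ whenever $|I-I_*|\le3\sigma$ and $|k|\le k_{\max}$.

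Suppose that the Fourier coefficients of a function $R$, and their derivatives in $(I,J)$, decay exponentially, uniformly in $\epsilon$. Let $\bar R(I,J)$ be its mean over $\xi$. Dividing the coefficients with $0<|k|\le k_{\max}$ by $i\omega(k_1+k_2\varrho)$ solves
$$nTF=R-\bar R+O(\epsilon^{10}),$$
with the same error bound on derivatives. The solution $F$ again has uniform exponential decay.

Apply this first to $-\beta_2nX_2I$, which is analytic and has zero mean, and call the solution $I_2$. Apply it next to $-R$, where $R=n(\beta_2X_2I_2+Y_4I)$, and call the solution $I_4$. Then $F=I+\epsilon^2I_2+\epsilon^4I_4$ satisfies
$$YF=\epsilon^4\bar R/n+O(\epsilon^6), \tag{13}$$
and $\bar R$ is Lipschitz uniformly in $\epsilon$.

*Stage III: the sign of $\bar R$.* Restrict to the invariant hypersurface $J=0$, with the measure $\exp(\epsilon^2\beta_2w_2)m_3$. By (10) and (5), the divergence of $Y$ is $-\epsilon^4D+O(\epsilon^6)$. The surface $F=I_*$ is an $O(\epsilon^2)$ perturbation of the torus $I=I_*$. Apply the divergence theorem to the solid torus that it bounds. By (13), for a fixed $c_*>0$,
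$$c_*\bar R(I_*,0)=-\int_{I\le I_*}D\,dm_3+O(\epsilon^2).$$
The integral equals $\int_{I\le I_*}(D-Tg)\,dm_3$, which is positive by (9). After decreasing $J_0$ and $\epsilon_0$, the Lipschitz bound gives $\bar R\le-c$ for $|I-I_*|\le3\sigma$ and $|J|\le2J_0$. Put $\tilde I=\tilde F$. Since $\epsilon\ll\sigma$, equations (3) and (13) give (12). ∎

## 4. Stochastic dynamics

Let $\mathcal U=\{I<I_*/2,\ J<J_0/4\}$. This is a nonempty open subset of $\mathbb R^2\times S^{d-1}$, independent of $\kappa$, $\epsilon$ and $\gamma$. We first show that weak noise does not undo the friction.

**Lemma 6** (Trapping). *There is $c_1>0$ with the following property for large $\kappa$. Let $1/\kappa\le\epsilon\le\epsilon_0$ and $\gamma\le c_1\epsilon^5/L^3$. Suppose that the $z$ component of $f$ has norm at most $f_*\le c_1\epsilon^4$ on $|z|\le2\sqrt\kappa$. Start with $(y_0,u_0)\in\mathcal U$. With probability at least $1-1/\kappa$, for all $k\le\kappa$ before the first exit from $|z|<\sqrt\kappa$,*
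$$|u_{z,k}|+\frac{|z_{k+1}-z_k|}{\epsilon}\le C\Big(e^{-c\epsilon^5k}+\sqrt{\gamma L/\epsilon^5}+f_*/\epsilon^4\Big). \tag{14}$$

**Proof.** Stop the chain when it leaves $\{I\le I_*+\sigma,\ J\le J_0,\ |z|<\sqrt\kappa\}$. The force in $z$ changes each deterministic step by $O(\epsilon f_*)$.

The noise changes a smooth function by a term linear in the tangential jump of $u$, plus $O(\alpha^2)$. The linear term has conditional mean zero, and by (1) it is sub-Gaussian with variance proxy $C\gamma$. Sum these linear terms for each component of $\tilde p$. Also sum them for $\tilde I$, over the steps that start in $|I-I_*|\le\sigma$. Azuma's inequality and a union bound show that, with probability at least $1-1/\kappa$, all the angles and each of these martingales $M$ satisfy
$$\alpha_k^2\le C\gamma L,\qquad |M_k-M_j|\le C\sqrt{\gamma L(k-j)}\qquad(j<k\le\kappa).$$
We work on this event.

By (11),
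$$\tilde p_{k+1}=(1-\lambda_k)\tilde p_k+M_{k+1}-M_k+O(\gamma L+\epsilon f_*).$$
In $\tilde p_k$, the $j$th increment of $M$ has weight $\prod_{j<i<k}(1-\lambda_i)$. The indices with weight above $t$ form a final segment of length at most $1+C\epsilon^{-5}\log(1/t)$. Integrating over $t\in(0,1)$ bounds the weighted sum by $C\sqrt{\gamma L/\epsilon^5}$. Thus
$$|\tilde p_k|\le e^{-c\epsilon^5k}|\tilde p_0|+C\sqrt{\gamma L/\epsilon^5}+Cf_*/\epsilon^4 . \tag{15}$$
For small $c_1$ and $\epsilon_0$, this rules out an exit through $J>J_0$.

Suppose that the chain exits at time $k$ with $I>I_*+\sigma$. Let $j$ be the last earlier time with $I\le I_*$. A step changes $I$ by $O(\epsilon)\ll\sigma$, so the states at times $j,\dots,k-1$ all have $|I-I_*|\le\sigma$. By (12),
$$\sigma/2\le\tilde I_k-\tilde I_j\le-c\epsilon^5(k-j)+C\sqrt{\gamma L(k-j)}\le C\gamma L/\epsilon^5\le Cc_1/L^2 .$$
Since $\sigma\ge c/L^2$, this is impossible for small $c_1$. So $y$ stays near the circle, where $n$ is bounded below and $f$ is bounded. Now (15) gives (14). ∎

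Next we show that noise limits the motion in $z$ to a diffusion, whatever the particle does in $y$. This is where we need two wide directions.

**Lemma 7** (Diffusion). *Consider the free chain with any smooth $V$, started with $u_z\ne0$. Let $0<\sqrt\gamma\le s\le1$, and let $\tau$ be the first $k$ with $\max(|u_{z,k}|,|z_{k+1}-z_k|/\epsilon)>s$. Then*
$$\mathbb P\Big(\max_{k\le N}|z_{k\wedge\tau}-z_0|\ge R\Big)\le\frac{C\epsilon^2s^4N}{\gamma R^2},$$
*where $C$ depends only on $d$ and $c_0$.*

**Proof.** Almost surely $u_{z,k}\neq0$ for all $k$. Let $\omega_k=u_{z,k}/|u_{z,k}|$ and $\chi_k=\omega_k\cdot\omega_{k+1}$. The free integrator does not change the direction of $u_z$. So $z_{k+1}-z_k=l_k\omega_k$, where $l_k\ge0$ is a function of $(y_k,v_k)$.

Both the integrator and the noise commute with orthogonal maps of $u_z$. Hence, given the whole sequence $(y_i,v_i,\chi_i)$ and given $\omega_0,\dots,\omega_k$, the part of $\omega_{k+1}$ orthogonal to $\omega_k$ has a symmetric law. For $j\le k$, the conditional mean of $\omega_j\cdot\omega_k$ is therefore $\prod_{j\le i<k}\chi_i$. It follows that
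$$\mathbb E|z_{N\wedge\tau}-z_0|^2\le2\epsilon^2s^2\sum_{j\le k<N}\mathbb E\prod_{j\le i<k}|\chi_i|\,\mathbf 1\{|u_{z,i+1}|\le s\}.$$

Let $P_i$ project onto the $z$ directions orthogonal to $\omega_i$. Then $1-\chi_i^2=|P_iu_{i+1}|^2/|u_{z,i+1}|^2$. So the $i$th factor is at most $1-\frac12\min(1,|P_iu_{i+1}|^2/s^2)$. The range of $P_i$ has dimension $d-3\ge1$ and is orthogonal to the velocity before the noise. By (1), $|P_iu_{i+1}|^2\ge c\gamma$ with probability at least $c$, given the past. Each factor thus has conditional mean at most $1-c\gamma/s^2$, and
$$\mathbb E|z_{N\wedge\tau}-z_0|^2\le C\epsilon^2s^4N/\gamma .$$

If the stopped displacement ever reaches $R$, then either it is at least $R/2$ at time $N$, or it changes by at least $R/2$ after first reaching $R$. Chebyshev's inequality and the strong Markov property bound both events. ∎

## 5. Lower bounds

We can now combine the two lemmas.

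**Theorem 8** (Slow convergence). *Fix $d\ge4$ and a splitting with $\beta\neq0$. Let $V$ be a regular potential satisfying (7) near $r=1$. Let $W$ be regular and vanish on $|\zeta|\le2$. There are $\epsilon_0,c>0$ and a warm start for the target (2) with the following property. For all large $\kappa$, all $\epsilon\le\epsilon_0$ and all $\gamma\in[0,1]$,*
$$\mathbb P\big(|z_k|<\sqrt\kappa\ \text{ for all }k\le N\big)\ge\frac9{10}\qquad\text{whenever}\qquad N\le c\max\Big(\frac{\sqrt\kappa}{\epsilon},\frac{\kappa\epsilon^3}{L^3}\Big).$$
*For such $N$, the law of $x_N$ is at total variation distance at least $1/2$ from the target, and $\Delta_N\ge1/10$. In particular, this holds for all $N\le c\,\kappa^{5/8}L^{-3/4}$.*

**Proof.** Start from $\rho_\infty$ conditioned on $(y,u)\in\mathcal U$ and $|\zeta|\le1/4$. The probability of this event does not depend on $\kappa$. The chain agrees with the free chain until it leaves $|\zeta|<1$, so we may study the free chain.

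If $\epsilon^4\le L^3/\sqrt\kappa$, the maximum is its first term, and the claim follows from $|z_k-z_0|\le k\epsilon$. Assume from now on that $\epsilon^4>L^3/\sqrt\kappa$ and $N\le c\kappa\epsilon^3/L^3$.

If $\gamma>c_1\epsilon^5/L^3$, apply Lemma 7 with $s=1$ and $R=\sqrt\kappa/4$. Here $\tau=\infty$, and the probability of moving by $R$ is at most $Cc/c_1$. This is below $1/10$ for small $c$.

If $\gamma\le c_1\epsilon^5/L^3$, apply Lemma 6 with $f_*=0$. Let $k_0$ be the first $k$ with $e^{-c\epsilon^5k}\le\sqrt{\gamma L/\epsilon^5}$; it is infinite if $\gamma=0$. By (14), the displacement up to time $k_0\wedge N$ is at most $C\epsilon^{-4}\le C\sqrt\kappa/L^3$. From time $k_0$ on, the right side of (14) is at most $s=2C\sqrt{\gamma L/\epsilon^5}$. By Lemma 7, started at $k_0$, the probability that (14) holds and $z$ moves by a further $\sqrt\kappa/4$ is at most
$$\frac{C\epsilon^2s^4N}{\gamma\kappa}\le\frac{C}{L^4}.$$
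This proves the probability bound.

Since $W$ is constant on $|\zeta|\le2$, we have $\mu(|\zeta|<1)\le1/4$ and $\mu(|\zeta|<3/2)\le9/16$. The first inequality gives the total variation bound. The second gives the bound on $\Delta_N$, with the observable $\min\big(\frac12,(\frac32-|\zeta|)_+\big)$. Finally, the maximum is smallest at $\epsilon^4=L^3/\sqrt\kappa$. ∎

Because the start is warm, a chain started exactly in $\rho_\infty$ also stays in $|\zeta|<1$ for this long, with probability bounded below. The mean squared error of its estimate of $\mu(|\zeta|<1)$ is then bounded below as well.

Flatness of $W$ was needed for the symmetry in Lemma 7. For strongly convex potentials we obtain a weaker statement, in which one tuning must serve two targets.

**Theorem 9** (Strongly convex targets). *Fix $d\ge4$ and a splitting with $\beta\ne0$. Let $V$ be the strongly convex potential of Section 3.2, and let*
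$$S_1=V(y)+\frac{|z|^2}{2\kappa},\qquad S_2=\frac{|x|^2}{2\kappa}.$$
*For large $\kappa$, both Hessians lie between $1/\kappa$ and $C$. For every $\epsilon\le\epsilon_0$ and $\gamma\in[0,1]$, one of the two targets has a warm start from which the law of $x_k$ is at total variation distance at least $1/2$ from that target for all $k\le N=\kappa^{5/8}/L^2$.*

**Proof.** Both targets give $\{|z|<\sqrt\kappa\}$ probability at most $1-e^{-1/2}<2/5$. It suffices to start in $|z|\le\sqrt\kappa/4$ and show that $z$ moves by $o(\sqrt\kappa)$ in probability. This is immediate if $\epsilon\le\kappa^{-1/8}L^{3/2}$, so assume the opposite.

If $\gamma\le\epsilon^2\kappa^{-3/8}$, take $S_1$ with the start of Theorem 8. We have $\gamma\le\epsilon^5L^{-9/2}$, and we may take $f_*=1/\sqrt\kappa\le\epsilon^4L^{-6}$. So Lemma 6 applies and bounds the displacement by
$$C\Big(\epsilon^{-4}+N\epsilon\sqrt{\gamma L/\epsilon^5}+\frac{N}{\epsilon^3\sqrt\kappa}\Big)=o(\sqrt\kappa).$$

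If $\gamma>\epsilon^2\kappa^{-3/8}$, take $S_2$ and condition $\rho_\infty$ on $|x|\le\sqrt\kappa/4$. By (1), $\gamma'=\mathbb E(1-\cos\alpha)\ge c\gamma$. While $|x|<\sqrt\kappa$, the integrator changes $u$ by $O(\epsilon/\sqrt\kappa)$. Each increment of $x_k+\epsilon u_k/\gamma'$ is then a martingale difference of variance $O(\epsilon^2/\gamma)$, plus $O(\epsilon^2/(\gamma\sqrt\kappa))$. Since $N\epsilon^2/\gamma\le\kappa/L^2$ and $\epsilon/\gamma=o(\sqrt\kappa)$, Doob's inequality completes the proof. ∎

For leapfrog we can also exclude the remaining step sizes.

**Proposition 10** (Large steps). *For kick–drift–kick leapfrog, the potential $V$ in Theorem 8 can be chosen so that $\Delta_N\ge c$ for all $\epsilon\ge\epsilon_0$, all $\gamma$, all starts and all $N\ge C$.*

**Proof.** Let $\ell_\pm=y_1\pm2y_2-10$. Let $\psi$ be smooth and convex, vanishing exactly on $(-\infty,0]$, with $\psi''$ compactly supported. Add $M\psi(\ell_+)+M\psi(\ell_-)$ to $V$. This keeps $V$ regular and does not change it on $r\le4$, so it does not change $\epsilon_0$. With $t=\epsilon_0/10$, put
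$$\mathcal A=\{t<\ell_+<2t,\ -2t<\ell_-<-t,\ |\zeta|<1\},\qquad \mathcal B=\{\ell_-\ge\epsilon_0\}.$$
As $M\to\infty$, we have $\mu(\mathcal B)/\mu(\mathcal A)\to0$. Moreover, uniformly on $\mathcal A$, $|f|\to\infty$ and $\hat f=f/|f|\to-(1,2,0,\dots,0)/\sqrt5$. In this direction $\ell_-$ grows at rate $3/\sqrt5>6/5$. So a displacement of length $\epsilon\ge\epsilon_0$ from $\mathcal A$, in a direction close to $\hat f$, ends in $\mathcal B$. During a kick, $u\cdot\hat f$ grows at rate $|f|(1-(u\cdot\hat f)^2)$.

Suppose that $x_k\in\mathcal A$ with $k\ge1$, and let $u^-$ be the velocity there before the noise. If $u^-\cdot\hat f\le0$, undoing the last half kick shows that the particle arrived in a direction close to $-\hat f$. Then $x_{k-1}\in\mathcal B$. If $u^-\cdot\hat f>0$, then (1) gives $u_k\cdot\hat f\ge-1+c$ with probability at least $c$. In that case the next half kick nearly aligns $u$ with $\hat f$, and $x_{k+1}\in\mathcal B$.

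The time-averaged law $\mu_N$ therefore satisfies $\mu_N(\mathcal A)\le C_1\mu_N(\mathcal B)+2/N$ for all large $M$, with $C_1$ independent of $M$. Fix such an $M$ with $\mu(\mathcal A)>C_1\mu(\mathcal B)$. Since $\mathcal A$ is open and $\mathcal B$ is closed, no sequence of these laws with $N\to\infty$ converges weakly to $\mu$. ∎

## 6. Upper bound

We now show that the exponent $5/8$ cannot be increased for the error $\Delta_N$ on targets of the form (2).

**Theorem 11** (Sharpness). *Let $V$ and $W$ be any regular potentials. Use any splitting from Section 2 and spherical Brownian noise. There is a constant $q$ such that the choice*
$$\epsilon=\kappa^{-1/8}L^{-q},\qquad \eta^2=\frac1{\sqrt\kappa\,L},\qquad N=\lceil\kappa^{5/8}L^{q+2}\rceil$$
*gives $\Delta_N\to0$ as $\kappa\to\infty$, from every warm start. If $\Psi$ is replaced by the exact flow, the same holds with $\epsilon=1/L$ and $N=\lceil\sqrt\kappa L^3\rceil$.*

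**Proof.** Here $\gamma=\eta^2\epsilon$, $N\gamma\sim L$ and $N\epsilon\sim\sqrt\kappa L^2$. We use the variables $(y,\zeta,u)$, in which $\rho_\infty$ does not depend on $\kappa$.

*Stage I: the law stays warm.* Kill the chain when it leaves $\{|y|,|\zeta|\le CL\}$. Log-concave measures have exponential tails. So for large $C$, the points outside this set or within distance one of its boundary have mass at most $\kappa^{-2}$.

On this set, $G$ and its first two derivatives in $u$ are $O(\epsilon^2L^C)$, and $\epsilon^5D$ and the remainder in (6) are $O(\epsilon^5L^C)$. Let $h$ be the density of the surviving chain relative to $\rho_\epsilon=e^{(d-1)G}\rho_\infty$. By (4) and (6), the integrator preserves $\rho_\epsilon$ up to a factor $1+O(\epsilon^5L^C)$.

A noise step evolves $h\rho_\epsilon$ by $\frac12\Delta_u$ for time $\gamma$, where $\Delta_u$ is the spherical Laplacian. We have $|\Delta_u\rho_\epsilon|\le C\epsilon^2L^C\rho_\epsilon$. By the maximum principle, one full step multiplies $\sup h$ by at most $1+C(\epsilon^5+\gamma\epsilon^2)L^C$. For large $q$, $N(\epsilon^5+\gamma\epsilon^2)L^C\to0$. Thus $h$ stays bounded, and the probability of killing is $O(N\kappa^{-2})\to0$.

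*Stage II: the velocity becomes uniform.* During a noise step,
$$\frac d{dt}\int h^2\rho_\epsilon=-\int|\nabla_uh|^2\rho_\epsilon+\frac12\int h^2\Delta_u\rho_\epsilon .$$
By Stage I, the last term and the deterministic steps together contribute $o(1)$ over the whole run, and killing only decreases $\int h^2\rho_\epsilon$. Hence the average of $\int|\nabla_uh|^2\rho_\epsilon$ over the total noise time $N\gamma$ is $O(1/L)$.

The time-averaged laws are tight. Any limit point has a bounded density $h_\infty$ relative to $\rho_\infty$. Averaging also over the time within the noise steps gives the same limit, since $\gamma\to0$. The Poincaré inequality on the sphere now shows that $h_\infty$ does not depend on $u$.

*Stage III: the position has the right law.* Write $T=T_0+\kappa^{-1/2}T_1$, where
$$T_1=u_z\cdot\nabla_\zeta-\frac{1}{d-1}\big(P\,(0,\nabla W)\big)\cdot\nabla_u .$$
Both $T_0$ and $T_1$ preserve $\rho_\infty$. For a smooth compactly supported $F$, the expected change in one step is $\epsilon(T_0F+o(1))$. Summing over the run and dividing by $N\epsilon$ gives $\int h_\infty T_0F\,d\rho_\infty=0$. So $v\cdot\nabla_yh_\infty=0$, and $h_\infty$ depends only on $\zeta$.

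Next, let $p=e^{-V/(d-1)}u_z$, and let $G_0$ be the function $G$ of the free system. Take test functions $g(\zeta)$ and $\psi(p)$, with $\psi$ supported away from $0$. Then $\psi(p)$ vanishes for large $|y|$. Put $F=g(\zeta)\psi(pe^{G_0})$ on a fixed large ball in $y$, and $F=0$ outside it. This is smooth for small $\epsilon$.

By (6), the free step with $\zeta$ frozen changes $F$ by $O(\epsilon^5)$. The expected change in a full step is therefore
$$\frac{\epsilon}{\sqrt\kappa}\,T_1\big(g\psi(p)\big)+O\Big(\epsilon^5+\frac{\epsilon^2}{\sqrt\kappa}+\gamma\Big).$$
The error is $o(\epsilon/\sqrt\kappa)$, and $N\epsilon/\sqrt\kappa\to\infty$. Summing over the run gives $\int h_\infty T_1(g\psi(p))\,d\rho_\infty=0$. In the sense of distributions, this says that
$$\Big(\int u_z\,\psi(p)\,d\rho_\infty\Big)\cdot\nabla_\zeta h_\infty=0 .$$
Take $\psi$ to be $p_i$ times a nonnegative radial bump near the origin. The vector in parentheses is then a positive multiple of the $i$th basis vector. So $h_\infty$ is constant, and every limit point is $\rho_\infty$.

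For the exact flow the same proof applies, with $G=G_0=0$ and without the errors of order $\epsilon^5$. ∎

## 7. Conclusions

The noise and the exact flow of MCLMC preserve the target separately, but the step size and the noise level cannot always be tuned separately. On the targets of Theorem 8, the integrator supplies a friction of order $\epsilon^4$ on a set of fixed positive measure. Ballistic motion over a distance $\sqrt\kappa$ then requires $\epsilon\lesssim\kappa^{-1/8}$, up to logarithms. Theorems 8 and 11 show that, among small steps, the cost of making $\Delta_N$ tend to zero from warm starts is $\kappa^{5/8}$ up to logarithms. For kick–drift–kick leapfrog, Proposition 10 shows that larger steps do not help.

The results are asymptotic in $\kappa$ at fixed dimension. The constants are small, and we have not estimated the value of $\kappa$ at which the effect becomes visible, so there is no conflict with the benchmarks of Robnik and Seljak (2024). We prove nothing about Metropolis-adjusted variants, or about rare full refreshments of the velocity, which violate (1). We also leave open whether Theorem 8 holds for a single strongly convex target, and whether Proposition 10 extends to the minimal norm integrator.
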